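# Tracking Influential Nodes in Polylogarithmic Time per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wang, Pei and Chen showed how to track, in a network with changing edge weights, the nodes whose influence passes a threshold and the top-$k$ most influential nodes. Their answers have full recall and additive error $\epsilon n$, but their algorithm and its successors can spend $\Omega(n)$ time on every update. We obtain the same guarantee under the linear threshold model in $\mathrm{poly}(\log n,1/\epsilon)$ amortized time per update and per reported node. The result holds for every directed network and every polynomial-length update stream fixed in advance. We also reduce the error to $\epsilon I_{max}$, where $I_{max}$ is the largest individual influence, in $\tilde O(\epsilon^{-5}\sqrt n)$ time per update. Under the Strong Exponential Time Hypothesis, a polynomial dependence on $1/\epsilon$ is necessary in the first result, and neither result extends to the independent cascade model.

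## 1. Introduction

Consider a social platform that displays a live list of the accounts whose posts travel furthest. The list is short and the network is huge, yet every interaction changes an edge weight and may change the list. We would like the cost of keeping the list current to be nearly independent of the size of the network.

Yang et al. [17] formulated two versions of this task: report the nodes of influence at least $T$, and report the $k$ most influential nodes. Their main results (Theorems 3 and 6 of [17]) say that a maintained sample of reverse reachable (RR) sets finds all desired nodes, and that every false positive is within $\epsilon n$ of the cutoff. Later work [16] obtained relative errors.

These results bound the number of RR sets, but they give no sublinear bound on the time of an update. Take a star on $2n/3$ nodes next to a directed path on $n/3$ nodes, and repeatedly delete and restore the middle edge of the path. About one RR set in six gains or loses $n/6$ nodes each time. Every update therefore costs $\Omega(n)$, although the most influential node never changes. As far as we know, no earlier algorithm has both sublinear update time and sublinear query time on general networks, even for constant $\epsilon$ and answers of constant size.

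We prove three results. Here $S$ is the set returned by a query, and $T$ and $k$ may be chosen at query time.

1. Under the Linear Threshold (LT) model, error $\epsilon n$ can be achieved with amortized update time $\tilde O(\epsilon^{-8})$ and query time $\tilde O(\epsilon^{-5}(1+|S|))$ (Theorem 2).
2. Under the LT model, error $\epsilon I_{max}$ can be achieved with amortized update time $\tilde O(\epsilon^{-5}\sqrt n)$. In particular, a node of influence at least $(1-\epsilon)I_{max}$ can be maintained in this time (Theorem 3).
3. Under the Strong Exponential Time Hypothesis (SETH), the first result needs a polynomial dependence on $1/\epsilon$, and the Independent Cascade (IC) model needs almost linear time per operation (Theorem 4).

It is easy to estimate the influence of one given node quickly, by storing live-edge graphs in dynamic trees. The difficulty is to decide which nodes to ask about. Our main idea is that a node with at most one predecessor on average cannot be much more influential than all of its predecessors. Such a node can be hidden until they are reported. Repeating this step arranges the network into an approximate heap that an update disturbs in only a few places on average.

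The improvement is in running time. We use more samples than [17], and we make no claim about practical performance.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 develops the sampling tools. Sections 5 and 6 give the two algorithms, Section 7 gives the lower bounds, and Section 8 concludes.

## 2. Related Work

Kempe et al. [9] gave the live-edge descriptions of the LT and IC models, and Borgs et al. [3] introduced polling by RR sets. Ohsaka et al. [11] maintained RR sets under the IC model for influence maximization.

The closest work is [17] and its sequel [16]. The sequel tracks the top $k$ nodes with relative error using $\Theta(n\log(n/\delta)/(\epsilon^2I^k))$ RR sets, where $I^k$ is the $k$-th largest influence. Both store RR sets explicitly, so both take linear time on the example above. The error guarantee of [16] is stronger than ours when $I^k$ is much smaller than $I_{max}$. For $k=1$ it is the guarantee of our Theorem 3.

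B. Peng [12] gave an influence maximization algorithm with $k\cdot\mathrm{poly}(\log n,1/\epsilon)$ amortized time for networks that only grow. For fully dynamic networks he proved SETH lower bounds of $n^{1-o(1)}$ under both models. Those theorems are stated for the problem with a general seed budget, whereas we rank individuals. Our lower bounds follow the style of reduction in [1, 12], and we claim no new technique for them.

Jayaram et al. [8] showed that explicitly maintaining a multiplicative approximation of directed PageRank needs almost linear update time. R. Peng et al. [13] maintain random-walk quantities on directed graphs that mix rapidly and have a nearly uniform stationary distribution. We assume neither restarts nor mixing, and our walks may have linear length.

We borrow several general ideas. Dynamic trees are due to Sleator and Tarjan [14]. Rebuilding at geometric sizes is the method of Bentley and Saxe [2], and reinserting elements whose certificates have been damaged appears in Chan [4]. Durfee et al. [5] shortcut sampled walks to a terminal set, and Kyng et al. [10] eliminate sets of weakly interconnected nodes. Exchanging parts of intersecting paths [6] and splitting self-avoiding paths [7] are classical counting devices. What we believe to be new is the second-moment bound of Section 4.2 and the approximate heap built on it.

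## 3. Preliminaries

Table 1 collects the main symbols.

| Notation | Description |
|---|---|
| $n$, $m$ | Number of nodes ($n\ge2$); largest number of edges |
| $I_u$, $I^k$, $I_{max}$ | Influence of $u$; $k$-th largest influence; largest influence |
| $x(u)$, $\hat x(u)$ | $I_u/n$; its estimate |
| $F(v)$, $\Gamma$ | Random parent of $v$; a random RR set |
| $\tau$, $\delta$ | Length of the stream; failure probability |
| $K$, $\kappa$ | Upper bound on $I_{max}$; $K/n$ |

*Table 1: Notation.*

### 3.1 Influence Models

A network $G=\langle V,E,w\rangle$ has nonnegative edge weights $w_{uv}$ and self-weights $w_v$. Let $W_v=w_v+\sum_u w_{uv}$.

In the live-edge form of the LT model [9], each node $v$ independently picks a *parent* $F(v)$. It picks the in-neighbor $u$ with probability $w_{uv}/W_v$, and otherwise picks itself. If $W_v=0$ it picks itself. The influence $I_u$ is the expected number of nodes $v$ such that $u$ occurs in the sequence $v,F(v),F(F(v)),\dots$

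In the IC model, each edge $(u,v)$ is live independently with probability $w_{uv}$, and $I_u$ is the expected number of nodes reachable from $u$ by live edges. We work with the LT model until Section 7.

All walks run from a node towards its parent. The *weight* of a walk $\pi=(v_0,\dots,v_l)$ is $p(\pi)=\prod_{i=1}^l\Pr[F(v_{i-1})=v_i]$. The walks with a given start and length have total weight 1. A *path* is a walk without repeated nodes. A path is *live* if $F$ follows it, which happens with probability $p(\pi)$.

### 3.2 The Polling Method

A *poll* consists of a random $F$ and an independent uniform node $r$. Its RR set $\Gamma$ is the path $r,F(r),\dots$, stopped just before the first repetition. Thus
$$x(u):=\Pr[u\in\Gamma]=I_u/n\ge 1/n.$$
Let $\hat x(u)$ be the fraction of $M_0$ independent RR sets that contain $u$. The following is a standard consequence of Bernstein's inequality (compare Lemma 4 of [17]).

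**Fact 1.** If $x(u)\le\kappa$ and $0<\epsilon\le1$, then $\Pr[|\hat x(u)-x(u)|>\epsilon\kappa/4]\le2\exp(-M_0\epsilon^2\kappa/48)$.

### 3.3 Queries on Dynamic Networks

The node set is fixed. An update changes one weight $w_{uv}$ or $w_v$, and we call $v$ the *updated node*. The stream has at most $\tau$ updates and does not depend on the random choices of the algorithm. Arithmetic operations and uniform random draws take unit time. Throughout, $0<\epsilon,\delta<1$, and $\tilde O$ hides factors polynomial in $\log(n\tau/(\epsilon\delta))$.

A threshold query is answered with *error* $e$ if the returned set $S$ contains every node with $I_u\ge T$ and no node with $I_u<T-e$. A top-$k$ query is the same with $T=I^k$. The guarantee in [17] is error $\epsilon n$.

Both queries reduce to one primitive. A *$\zeta$-ranking* is a list $u_1,\dots,u_n$ of all nodes, with estimates $\hat I_{u_i}$, such that
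$$|\hat I_{u_i}-I_{u_i}|\le\zeta\qquad\text{and}\qquad I_{u_j}\le I_{u_i}+\zeta\ \text{ for all } j>i.$$

**Lemma 1.** Either query can be answered with error $6\zeta$ by reading at most the first $|S|+1$ entries of a $\zeta$-ranking.

*Proof.* For a threshold $T$, return the entries that precede the first estimate below $T-2\zeta$. Every omitted node has influence below $T$, and every returned node has influence at least $T-3\zeta$.

For a top-$k$ query, let $z$ be the smallest of the first $k$ estimates. Each of the first $k$ nodes has influence at least $I^k-\zeta$, and one of them has influence at most $I^k$. Hence $I^k-3\zeta\le z-\zeta\le I^k$. Run the threshold query with $T=z-\zeta$. Its answer has at least $k$ nodes. ∎

## 4. Updating RR Sets Implicitly

### 4.1 Storing a Poll in Dynamic Trees

We store the whole map $F$ of each poll and never write out its RR set. When $v$ is updated, we redraw $F(v)$ independently in every poll. Each draw takes $O(\log n)$ time with a balanced tree over the weights entering $v$. At any fixed time the polls are therefore independent and correctly distributed.

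Some nodes of a poll will be *marked*. The *successor* of a marked node $c$ is the first marked node other than $c$ reached by following $F$ from $c$, if there is one.

**Lemma 2.** A poll can be stored in $O(n)$ space so that each of the following takes $\tilde O(1)$ time: changing a parent, changing a mark, finding a successor, testing whether $u\in\Gamma$, and producing the next item in the list of marked nodes of $\Gamma$.

*Proof.* Every component of $F$ has exactly one cycle, possibly a loop. Omit one edge $(\rho,F(\rho))$ of this cycle and store the remaining tree, rooted at $\rho$, as a dynamic tree [14]. Dynamic trees support links, cuts, ancestor tests and searches for the nearest marked ancestor in logarithmic time. Following $F$ from any node traverses its tree path to $\rho$ and then the tree path from $F(\rho)$ to $\rho$. Each query thus reduces to two tree paths.

To change $F(v)$ when $v\ne\rho$, first cut $v$ from its parent. If $F(\rho)$ is now in the tree of $v$, link $\rho$ to $F(\rho)$. In all cases $v$ is now a root. Link it to its new parent unless that parent lies in its own tree. ∎

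### 4.2 Bounding Influence by Marked Predecessors

Fix a set $U$ of marked nodes and take $M$ independent polls. For $c,u\in U$, let $q(c,u)$ be the fraction of polls in which $u$ is the successor of $c$. Let $f(u)$ be the fraction in which $u$ is the first marked node of $\Gamma$. Then
$$q(c,c)=0,\qquad \sum_u q(c,u)\le1,\qquad \sum_u f(u)\le1.\tag{1}$$

An RR set reaches $u$ either before all other marked nodes or as a successor. So we expect $x(u)$ to be at most about $f(u)+\sum_c x(c)q(c,u)$. A Chernoff bound does not give this with few polls. Many marked nodes can share an unmarked ancestor, so the contribution of one poll is not bounded by a constant. We control a second moment instead, starting with a counting lemma.

A *ladder* is a pair $(\alpha,\beta)$ of paths of positive length, with the same first node and the same last node, such that no interior node of $\beta$ is marked. Its *rungs* are defined as follows. The rung $z_0$ is the common first node, and $z_i$ is the first node of $\alpha$ after $z_{i-1}$ that lies on $\beta$ after $z_{i-1}$. The last rung is the common last node.

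The rungs cut the two paths into pieces $\alpha_i,\beta_i$ from $z_{i-1}$ to $z_i$. An index $i$ is *switchable* if some interior node of $\alpha_i$ is marked. Let $\nu(\alpha,\beta)$ be the number of switchable indices.

**Lemma 3.** Summing over all ladders, $\sum p(\alpha)p(\beta)2^{\nu(\alpha,\beta)}\le4n^3$.

*Proof.* Choose a ladder and a set of switchable indices, and exchange $\alpha_i$ with $\beta_i$ at those indices. This turns $\alpha,\beta$ into walks $X,X'$ with a common start and fewer than $2n$ steps each, and $p(X)p(X')=p(\alpha)p(\beta)$. All such pairs of walks have total weight at most $n(2n)^2$. It suffices to show that $(X,X')$ determines the ladder and the chosen set.

An interior node of $\alpha_1$ lies neither on $\beta$ nor on a later piece of $\alpha$. So it does not lie on the walk that begins with $\beta_1$. Let $y$ be the first node of $X'$ after its start that is marked or lies on $X$.

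*Case 1:* Index 1 was exchanged. Then $X'$ begins with $\alpha_1$, which has a marked interior node. So $y$ is interior to $\alpha_1$ and is not on $X$.

*Case 2:* Index 1 was not exchanged. Then $X'$ begins with $\beta_1$, which has an unmarked interior and ends on $X$. So $y$ is on $X$.

We can therefore tell which walk begins with $\alpha_1$. The first node of that walk, after its start, that lies on the other walk is $z_1$. The other walk up to its first visit to $z_1$ is $\beta_1$. Remove these two pieces. The remaining pieces, if any, form a ladder with rungs $z_1,z_2,\dots$, and induction finishes the proof. ∎

Put $h=\lceil\log_2(4n^5)\rceil$ and $B=2h+6$. For $u\in U$ and a single poll, let $Z_0$ be the indicator that $u$ is the first marked node of $\Gamma$, and let
$$Y=Z_0+\sum_{c\in U:\ u\text{ is the successor of }c}x(c).$$

**Lemma 4.** There is a function $Z$ of the poll with $0\le Z\le Y$, $\mathbb E Z=x(u)$ and $\mathbb E Z^2\le Bx(u)$.

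*Proof.* A *segment* is a path from a node of $U\setminus\{u\}$ to $u$ with no marked interior node. For a segment $\pi$ starting at $c$, let $b(\pi)$ be the probability that $\Gamma$ meets $\pi$ and does so first at $c$. This event depends only on $r$ and on the parents of nodes outside $\pi$. Hence $b(\pi)p(\pi)$ is the probability that $\pi$ is a subpath of $\Gamma$. Also $b(\pi)\le x(c)$. Define
$$Z=Z_0+Z_1,\qquad Z_1=\sum_\pi b(\pi)\,\mathbf 1[\pi\text{ is live}].$$
Live segments correspond one-to-one to the nodes whose successor is $u$, so $Z\le Y$. The event $u\in\Gamma$ is the disjoint union of the event $Z_0=1$ and the events that $\pi$ is a subpath of $\Gamma$. So $\mathbb EZ=x(u)$.

For the second moment, write
$$\mathbb EZ_1^2=\sum_\pi b(\pi)p(\pi)\sum_{\pi'}b(\pi')\Pr[\pi'\text{ live}\mid\pi\text{ live}].\tag{2}$$
Fix $\pi$. The term $\pi'=\pi$ of the inner sum is at most 1. Any other segment $\pi'$ that can be live together with $\pi$ starts at a marked node outside $\pi$. It follows a path $\sigma$ until it first meets $\pi$, at a node $y$, and then agrees with $\pi$. Its term is $b(\pi')p(\sigma)$.

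By the independence noted above, this term is the probability that $\Gamma$ first meets $\pi'$ at its start and then traverses $\sigma$. When this event occurs, call $y$ a *join* of $\Gamma$ with $\pi$. A join $y$ has two properties.

- (a) No node of $\Gamma$ before $y$ lies on $\pi$ after $y$.
- (b) The last node of $\Gamma$ before $y$ that is marked or on $\pi$ exists, and it is a marked node outside $\pi$.

The node in (b) is the start of $\sigma$, so $\Gamma$ and $y$ determine $\pi'$. Let $C(\Gamma,\pi)\le n$ be the number of joins. The inner sum of (2) is then at most $1+\mathbb E\,C(\Gamma,\pi)$.

Suppose the joins are $y_1,\dots,y_C$ in their order on $\Gamma$, with $C\ge2$. By (a) they occur in the same order on $\pi$. The parts of $\Gamma$ and $\pi$ from $y_1$ to $y_C$ form a ladder.

Each $y_i$ with $i\ge2$ is a rung of this ladder. Indeed, by (a) the last rung that precedes $y_i$ on $\Gamma$ also precedes it on $\pi$, so the next rung comes no later than $y_i$ on $\Gamma$. By (b), the piece of $\Gamma$ ending at $y_i$ has a marked interior node. The ladder therefore has $\nu\ge C-1$.

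Now let $\Gamma'$ be the RR set of an independent poll $(F',r')$. It contains at most one segment, and it contains $\pi$ with probability $b(\pi)p(\pi)$. If that segment has more than $h$ joins with $\Gamma$, then some ladder with $\nu\ge h$ has $\alpha$ live in $F$ and $\beta$ live in $F'$. By Lemma 3 this has probability at most $4n^32^{-h}\le n^{-2}$. Hence
$$\sum_\pi b(\pi)p(\pi)\,\mathbb E\,C(\Gamma,\pi)\le h\,x(u)+n\cdot n^{-2}\le(h+1)x(u).$$
So $\mathbb EZ_1^2\le(h+2)x(u)$, and $\mathbb EZ^2\le2\mathbb EZ_0^2+2\mathbb EZ_1^2\le Bx(u)$. ∎

**Lemma 5.** Let $U$ be independent of the $M$ polls, and let $u\in U$ have $x(u)\le\kappa$. For any $\eta>0$, with probability at least $1-\exp(-M\eta^2\kappa/(2B))$,
$$x(u)\le f(u)+\sum_{c\in U}x(c)q(c,u)+\eta\kappa.\tag{3}$$

*Proof.* The first two terms on the right form the average of $Y$ over the polls. This is at least the average $\bar Z$ of $Z$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, Lemma 4 gives $\mathbb Ee^{-\lambda Z}\le\exp(-\lambda x(u)+\lambda^2B\kappa/2)$ for $\lambda>0$. Markov's inequality with $\lambda=\eta/B$ bounds $\Pr[\bar Z<x(u)-\eta\kappa]$ as claimed. ∎

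## 5. Tracking Influential Nodes with Error $\epsilon n$

Fix $K\in[1,n]$ and put $\kappa=K/n$. We build a structure that produces an $\epsilon K$-ranking whenever $I_{max}\le K$. Error $\epsilon n$ needs only $K=n$, but Section 6 uses the other values. Set
$$J=\lceil\log_2n\rceil,\quad\gamma=\frac{\epsilon}{360J},\quad\Lambda=J\Big\lceil\frac{45}{\gamma}\Big\rceil,\quad\eta=\frac{\epsilon}{32\Lambda},\quad N_j=2^j\Big\lceil\frac4{\gamma\eta\kappa}\Big\rceil,$$
$$M=\Big\lceil\frac{2B}{\eta^2\kappa}\ln\frac{2\Lambda n(\tau+1)^2}{\delta}\Big\rceil,\qquad M_0=\Big\lceil\frac{48}{\epsilon^2\kappa}\ln\frac{4n(\tau+1)}\delta\Big\rceil.$$
Thus $1/\gamma$ and $\Lambda$ are $\tilde O(\epsilon^{-1})$, $1/\eta=\tilde O(\epsilon^{-2})$, and $M=\tilde O(\epsilon^{-4}/\kappa)$.

Every node is either in a *pool* $P$ or *hidden* in exactly one *layer*. A layer $\ell$ has its own $M$ polls, a marked set $U_\ell$, and a set $H_\ell\subseteq U_\ell$ of hidden nodes. We write $q_\ell,f_\ell$ for the quantities of Section 4.2 in its current polls. A separate collection of $M_0$ polls defines $\hat x$. In those polls the marked set is always $P$.

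### 5.1 Building a Layer

To build a layer, we set $U_\ell=P$ and move a subset $H_\ell$ out of the pool. We want hidden nodes to have at most about one predecessor, and to depend only weakly on each other. The next lemma offers a choice: hide many nodes at a small cost $\gamma_\ell=\gamma$ in accuracy, or hide fewer nodes with $\gamma_\ell=0$.

**Lemma 6.** Let $N=|P|\ge N_0$. In $\tilde O(NM)$ time we can deterministically find $\gamma_\ell\in\{0,\gamma\}$ and $H_\ell\subseteq P$ such that every $u\in H_\ell$ satisfies
$$f_\ell(u)\le\eta\kappa,\qquad\sum_{c\in U_\ell}q_\ell(c,u)\le1+\gamma_\ell,\qquad\sum_{c\in H_\ell}q_\ell(c,u)\le\tfrac12.\tag{4}$$
Moreover $|H_\ell|\ge N/32$ if $\gamma_\ell=\gamma$, and $|H_\ell|\ge\gamma N/32$ otherwise.

*Proof.* Compute $f_\ell$ and the at most $NM$ nonzero values of $q_\ell$ by Lemma 2. Let $d(u)=\sum_cq_\ell(c,u)$. By (1), $\sum_ud(u)\le N$.

*Case 1:* At least $N/2$ nodes have $d(u)\le1+\gamma$. Set $\gamma_\ell=\gamma$.

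*Case 2:* Otherwise set $\gamma_\ell=0$. If $z$ nodes have $d(u)\le1$, then $N\ge\sum_ud(u)>(N-z)+\gamma N/2$, so $z>\gamma N/2$.

By (1), at most $1/(\eta\kappa)\le\gamma N/4$ nodes have $f_\ell(u)>\eta\kappa$. Let $Q$ be the set of nodes satisfying the first two conditions of (4). Then $|Q|\ge N/4$ in Case 1 and $|Q|\ge\gamma N/4$ in Case 2.

Regard $q_\ell$ as edge weights on $Q$. Their total is at most $|Q|$. Color $Q$ greedily with four colors, giving each node the color that adds the least monochromatic weight, counted in both directions. The monochromatic weight is at most $|Q|/4$. So at least half of the nodes receive weight at most $1/2$ from their own color. Let $H_\ell$ be the largest color class among these nodes. It has size at least $|Q|/8$. ∎

### 5.2 Maintaining the Layers

Layers are grouped into *stages* $1,\dots,J$. Let $A_j$ consist of the pool and the nodes hidden in stages $1,\dots,j$. Thus $A_0=P$ and $A_J=V$.

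For each $j$ and each $a\le\lceil45/\gamma\rceil$, we reserve $M$ polls for the $a$-th layer of stage $j$. All $\Lambda M+M_0$ polls are kept current, whether or not they are in use. Every hidden node has a counter, which is set to zero when the node is hidden.

> **Algorithm 1: Rebuild($j$)**
> 1. Dissolve the layers of stages $1,\dots,j$ and return their hidden nodes to the pool.
> 2. For $i=j,j-1,\dots,1$: while $|P|>N_{i-1}$, build a new layer of stage $i$.

> **Algorithm 2: Processing an update of node $v$**
> 1. Redraw $F(v)$ in every poll.
> 2. If $v$ is hidden, move it to the pool. Add $v$ to every $U_\ell$.
> 3. For each layer $\ell$ and each $u\in H_\ell$ with $q_\ell(v,u)>0$, add $q_\ell(v,u)$ to the counter of $u$. If the counter exceeds $\eta$, move $u$ to the pool.
> 4. If $|A_{j-1}|>2N_{j-1}$ for some $j$, call Rebuild($j$) for the largest such $j$.

We initialize by putting all nodes in the pool and calling Rebuild($J$). A move to the pool in line 2 or 3 of Algorithm 2 is called a *release*.

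**Lemma 7.** The following hold after initialization and after every update.

1. $|A_j|\le2N_j$ for all $j$. Each stage has at most $\lceil45/\gamma\rceil$ layers, and at most 45 of them have $\gamma_\ell=\gamma$.
2. Every $u\in H_\ell$ satisfies (4), with $1+\gamma_\ell$ replaced by $1+\gamma_\ell+\eta$.
3. Every node of $U_\ell\setminus H_\ell$ is in the pool or is hidden in a layer built after $\ell$.

Initialization takes $\tilde O(m+\epsilon^{-5}n/\kappa)$ time, which also bounds the space. The amortized update time is $\tilde O(\epsilon^{-8}/\kappa)$.

*Proof.* (1) When Rebuild($j$) is called, $|A_j|\le2N_j$, by the maximality of $j$ or because $N_J\ge n$. The call makes $|A_i|\le N_i$ for $i<j$ and leaves $A_i$ unchanged for $i\ge j$. Each stage it builds has to shrink the pool by a factor of at most 4. The bounds on the number of layers follow from Lemma 6 and $e^{-45/32}<1/4$.

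(2) Consider a poll of layer $\ell$ after lines 1 and 2, and let $c,u\ne v$. If $u$ is now the successor of $c$, the path between them avoids the marked node $v$. So $u$ was the successor of $c$ before the update. The same reasoning applies when $u$ is the first marked node of $\Gamma$. Hence $f_\ell(u)$ and $q_\ell(c,u)$ do not increase. Only $q_\ell(v,u)$ can increase, and the counter of $u$ bounds the total of these increases. Finally, $v\notin H_\ell$, so the last sum in (4) does not increase.

(3) A node is in the pool when it enters $U_\ell\setminus H_\ell$. It can leave the pool only for a newly built layer.

Apart from rebuilding and releases, an update takes $\tilde O(\Lambda M)$ time. By (1) it adds at most $\Lambda$ in total to the counters. So $t$ updates cause at most $t(1+\Lambda/\eta)$ releases, each needing $M_0$ new marks.

By Lemma 6, Rebuild($j$) takes $\tilde O(N_jM/\gamma)$ time, where removing a mark is charged to placing it. The previous rebuild of index at least $j$ left $|A_{j-1}|\le N_{j-1}$, and since then $A_{j-1}$ has grown only through releases. So more than $N_{j-1}$ releases have occurred in between, and we charge the call to them. Each release is charged at most once for each $j$. The amortized time is therefore $\tilde O((\Lambda/\eta)\cdot JM/\gamma)=\tilde O(\epsilon^{-8}/\kappa)$.

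Creating the polls and the first layers takes $\tilde O(m+n\Lambda M)$ time. ∎

The marked sets are random, and the time at which a layer is rebuilt can depend on its own polls. Some care is therefore needed in applying Lemma 5.

**Lemma 8.** With probability at least $1-\delta$, the following hold at every time at which $I_{max}\le K$. First, $|\hat x(u)-x(u)|\le\epsilon\kappa/4$ for all $u$. Second, (3) holds for every layer $\ell$ and every $u\in U_\ell$.

*Proof.* By Fact 1 and a union bound, the first statement fails with probability at most $\delta/2$.

For the second, observe that the entire history of $A_j$ is determined by the stream and the polls reserved for stages above $j$. Indeed, $A_j$ is the complement of the set hidden in those stages. Releases from those stages use only their own counters. The rebuilds that touch them are triggered by the sets $A_i$ with $i\ge j$, and they rebuild these stages using only their own polls.

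Fix a position $(j,a)$ and times $0\le s\le t\le\tau$. Define a set $U^{s,t}$ as follows, whether or not a rebuild occurs at time $s$. Start from $A_j$ as it stands after time $s$. Run the loop of stage $j$ on it for at most $a-1$ layers, using the polls of time $s$. To the remaining pool, add the nodes updated at times $s+1,\dots,t$.

The set $U^{s,t}$ is independent of the polls reserved for $(j,a)$, so Lemma 5 applies to it and to those polls at time $t$. If a layer occupies position $(j,a)$ at time $t$, its marked set is $U^{s,t}$, where $s$ is the time at which it was built. A union bound over at most $\Lambda(\tau+1)^2n$ choices of position, times and node gives failure probability at most $\delta/2$. ∎

### 5.3 Collecting Influential Nodes

Suppose a set $S$ of nodes has already been listed. Its *frontier* $\partial S$ consists of the nodes of $P\setminus S$ and, for each layer $\ell$, the nodes $u\in H_\ell\setminus S$ with $\sum_{c\in S\cap U_\ell}q_\ell(c,u)\ge\eta$. The next lemma is the heap property: it suffices to look for the next node in the frontier. A maximum over the empty set is taken to be 0.

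**Lemma 9.** Suppose $I_{max}\le K$ and the conclusions of Lemma 8 hold. Then for every $S\subseteq V$,
$$\max_{u\notin S}x(u)\le\max_{u\in\partial S}x(u)+\epsilon\kappa/2.$$

*Proof.* We go through the layers from newest to oldest. On reaching layer $\ell$, suppose that $s\ge0$ bounds $x$ on $\partial S$ and on all nodes outside $S$ hidden in newer layers. Initially $s=\max_{\partial S}x$. We show that $s+(2\gamma_\ell+8\eta)\kappa$ bounds $x$ on $H_\ell\setminus S$.

Let $u$ maximize $x$ on $H_\ell\setminus S$, and put $y=x(u)\le\kappa$. We may assume $y>s$, so $u\notin\partial S$. Split the sum in (3) into three parts.

- Nodes $c\in S$ contribute at most $\eta\kappa$, because $u\notin\partial S$.
- Nodes $c\notin S\cup H_\ell$ have $x(c)\le s$, by Lemma 7(3).
- Nodes $c\in H_\ell\setminus S$ have $x(c)\le s+(y-s)$.

Lemma 7(2) now gives
$$y\le3\eta\kappa+s(1+\gamma_\ell+\eta)+\tfrac12(y-s).$$
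Since $s<\kappa$, this yields $y-s\le(2\gamma_\ell+8\eta)\kappa$. By Lemma 7(1), the total increase over all layers is at most $(90J\gamma+8\Lambda\eta)\kappa=\epsilon\kappa/2$. ∎

**Theorem 1.** For every $K\in[1,n]$ there is a data structure for the LT model with initialization time and space $\tilde O(m+\epsilon^{-5}n^2/K)$ and amortized update time $\tilde O(\epsilon^{-8}n/K)$. With probability at least $1-\delta$, at every time at which $I_{max}\le K$, it lists an $\epsilon K$-ranking on demand, producing the first $i$ entries in $\tilde O(i\,\epsilon^{-5}n/K)$ time.

*Proof.* Lemma 7 gives the initialization, space and update bounds. Assume the conclusions of Lemma 8.

Start with $S=\emptyset$. Repeatedly list the node of $\partial S$ with the largest $\hat x$, with estimate $n\hat x$, and add it to $S$. If $\partial S$ is empty, list any unlisted node with its estimate. The value $x$ of the chosen node is at least $\max_{\partial S}x-\epsilon\kappa/2$. By Lemma 9 the list is an $\epsilon K$-ranking.

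We evaluate $\hat x$ on the whole pool by listing the marked nodes of the $M_0$ RR sets. The number of items is
$$M_0\sum_{u\in P}\hat x(u)\le M_0\cdot2N_0\cdot2\kappa=\tilde O(\epsilon^{-5}/\kappa).$$
When a node is listed, we find its successors in all layers in which it is marked and update the sums defining $\partial S$. This takes $\tilde O(\Lambda M)$ time. By (1), listing $i$ nodes brings at most $i\Lambda/\eta$ hidden nodes into the frontier. Each is evaluated in $\tilde O(M_0)$ time and placed in a priority queue. Both $\Lambda M$ and $\Lambda M_0/\eta$ are $\tilde O(\epsilon^{-5}/\kappa)$. ∎

The condition $I_{max}\le n$ always holds. Taking $K=n$, replacing $\epsilon$ by $\epsilon/6$ and applying Lemma 1 gives our main result.

**Theorem 2.** Under the LT model, threshold and top-$k$ queries can be answered with error $\epsilon n$ by a data structure with

- initialization time and space $\tilde O(m+\epsilon^{-5}n)$,
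- amortized update time $\tilde O(\epsilon^{-8})$, and
- query time $\tilde O(\epsilon^{-5}(1+|S|))$.

With probability at least $1-\delta$, the error and query time bounds hold simultaneously for all times, all $T$ and all $k$.

## 6. Tracking Influential Nodes with Error $\epsilon I_{max}$

An error of $\epsilon n$ says little when all influences are small, and Theorem 1 is slow for small $K$. In that range explicit RR sets are efficient, because a network without influential nodes is unlikely to produce a long RR set.

**Lemma 10.** The probability that $\Gamma$ has at least $l$ steps is at most $n\,e^{-l/I_{max}}$.

*Proof.* Let $a_l$ be the total weight of all paths with $l$ steps, and let $R_l=\sum_{i\ge l}a_i$. The probability in question is $a_l/n\le R_l/n$. The paths ending at a node $u$ have total weight $I_u$, so $R_0\le n^2$.

Split each path with at least $l$ steps into its last $l$ steps and the part before them. This gives $R_l\le a_lI_{max}$. Hence $R_{l+1}=R_l-a_l\le(1-1/I_{max})R_l$. ∎

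The value of $I_{max}$ is unknown and changes over time. We keep one structure for each scale and refresh the small scales only when they are needed.

**Theorem 3.** Under the LT model, threshold and top-$k$ queries can be answered with error $\epsilon I_{max}$, and a node of influence at least $(1-\epsilon)I_{max}$ can be maintained, with

- initial cost and space $\tilde O(m+\epsilon^{-2}n^{3/2})$,
- amortized update time $\tilde O(\epsilon^{-5}\sqrt n)$, and
- query time $\tilde O(\epsilon^{-2}\sqrt n\,(1+|S|))$.

With probability at least $1-\delta$, all these guarantees hold throughout the stream.

*Proof.* Put $\epsilon'=\epsilon/24$. The scales are the numbers $K=n/2^i\ge1$. Each scale, when consulted at a time with $I_{max}\le K$, will provide an $\epsilon'K$-ranking. The scales use independent randomness and share the failure probability $\delta$ equally.

*Choosing a scale.* After each update, consult the scales in decreasing order, starting from $K=n$. Let $\hat I$ be the first estimate at the current scale, so that $I_{max}-2\epsilon'K\le\hat I\le I_{max}+\epsilon'K$. If $\hat I\le3K/8$, then $I_{max}\le K/2$, and we continue to the next scale. That scale exists because $I_{max}\ge1$. Otherwise $I_{max}>K/4$, and we stop. At the final scale $6\epsilon'K\le\epsilon I_{max}$. Lemma 1 then answers both queries, and the first node of the ranking has influence at least $(1-\epsilon)I_{max}$.

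*Large scales.* For $K\ge\epsilon^{-3}\sqrt n$, use Theorem 1 with accuracy $\epsilon'$. Its costs are within the stated bounds.

*Small scales.* For $K<\epsilon^{-3}\sqrt n$, store $\tilde O(\epsilon^{-2}n/K)$ RR sets explicitly, enough for Fact 1 with accuracy $\epsilon'$ at all nodes and times. As in [17], keep an inverted index and keep the nodes sorted by their counts. Generate the RR sets when the scale is first consulted.

At each later consultation, find the RR sets containing a node updated since the previous one. Cut each just after its first such node and regrow it in the current network. The part of an RR set up to its first updated node (all of it, if there is none) has the same law in the old and new networks. So the refreshed sets are independent RR sets of the current network.

The times at which a scale is consulted depend only on larger scales. Condition on those scales, and suppose they have not failed. The consultation times are then fixed, and $I_{max}\le K$ at each of them. By Fact 1, Lemma 10 and a union bound, the following hold at all these times, except with the allotted probability:

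- the sorted counts give an $\epsilon'K$-ranking;
- every node lies on $\tilde O(\epsilon^{-2})$ stored RR sets;
- every stored RR set has $\tilde O(K)$ nodes.

A refresh starts and ends in such a state, however large $I_{max}$ was in between. It therefore costs $\tilde O(\epsilon^{-2}K)=\tilde O(\epsilon^{-5}\sqrt n)$ per pending update. The first generation costs $\tilde O(\epsilon^{-2}n)$, which we include in the initial cost. ∎

## 7. Lower Bounds

We use the following consequence of SETH for randomized algorithms, due to Williams [15]. Given two sets $\mathcal A,\mathcal B$ of $L$ vectors in $\{0,1\}^d$, with $d=\lceil\log_2^2L\rceil$, no algorithm decides in $O(L^{2-\xi})$ time, for any fixed $\xi>0$, whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal.

Say that a data structure has *cost* $g$ if it has polynomial initialization time and amortized update time $g$, and answers threshold queries with error $\epsilon n$ in time $(1+|S|)g$. We require this only with probability $2/3$, on streams of polynomial length.

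**Theorem 4.** Assume SETH and fix $0<\xi<1$. No data structure has cost $n^{1-\xi}\,\mathrm{poly}(1/\epsilon,\log n)$ under the IC model, and none has cost $\epsilon^{-(1-\xi)}\,\mathrm{poly}(\log n)$ under the LT model.

*Proof.* We may assume $0\notin\mathcal B$. Split $\mathcal A$ into groups of size $N$, a small power of $L$, padding with repeated vectors. We build one network per group, load each $b\in\mathcal B$ into it with $O(d)$ updates, and ask one query. Let $|b|$ be the number of ones in $b$, and let $s(a,b)=|\{j:a_j=0,\ b_j=1\}|$. Then $s(a,b)=|b|$ if $a$ and $b$ are orthogonal, and $s(a,b)\le|b|-1$ otherwise.

*IC model.* Create a node for each $a$ in the group, nodes $c_j$ and $c_j'$ for each coordinate, and $N$ private leaves for each $c_j'$. Put edges of probability 1 from $a$ to $c_j$ when $a_j=0$, from $c_j$ to $c'_j$ when $b_j=1$, and from $c_j'$ to its leaves. Then $n=O(dN)$ and
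$$0\le I_a-(N+1)s(a,b)\le d+1.$$
Use $T=(N+1)|b|$ and $\epsilon n=N/2$, so that $1/\epsilon=O(d)$.

*LT model.* Create a node for each $a$ in the group, a node $c_j$ for each coordinate, a hub, and $4dN-1$ leaves whose parent is always the hub. Give the edge from $c_j$ to the hub weight $b_j$, and give the edge from $a$ to $c_j$ weight $1-a_j$. Choose self-weights so that the hub has total weight $d$ and each $c_j$ has total weight $N$. Then $I_{c_j}=1+4Nb_j$, and
$$1\le I_a-4s(a,b)\le2.$$
Use $T=4|b|+1$ and $\epsilon n=1$, so that $1/\epsilon=O(dN)$.

In both networks, for large $L$, the answer contains $a$ exactly when $a$ is orthogonal to $b$, and it contains no leaf. Answers thus have size $O(d)$ until an orthogonal pair appears, at which point we stop.

A data structure with the stated cost handles a group in time $(N^c+LN^{1-\xi})\,\mathrm{poly}(\log L)$ for some constant $c\ge2$. Repeat each group $O(\log L)$ times, aborting runs that exceed this time, and take the majority. With $N=\lceil L^{1/(2c)}\rceil$, the total time is $(L^{3/2}+L^{2-\xi/(2c)})\,\mathrm{poly}(\log L)$, a contradiction. ∎

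The LT instance has $T\le4d+1$. So under SETH, threshold queries with relative error $\epsilon T$ cannot have cost $n^{1-\xi}\mathrm{poly}(1/\epsilon,\log n)$ either. In this sense the error $\epsilon I_{max}$ in Theorem 3 cannot be replaced by $\epsilon T$.

## 8. Conclusions and Future Work

Under the LT model, the threshold and top-$k$ guarantees of [17] can be maintained in polylogarithmic amortized time, and an approximately most influential node can be maintained in about $\sqrt n$ time. Under SETH, neither is possible for the IC model.

Several questions remain. The best exponent of $1/\epsilon$ in Theorem 2 is at most 8 and, under SETH, at least 1. We have no lower bound matching the $\sqrt n$ in Theorem 3. Our update bounds are amortized, and our correctness proof does not cover streams that react to earlier answers.
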